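# The Resolution Limit of Subsampling for Gaussian Mixture Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much subsampling can achieve in a Gaussian mixture regression with many close components. The covariates are normal and of fixed dimension, the slopes of one covariate are at least $\Delta$ noise standard deviations apart, and the number of components and the other parameters obey polynomial bounds in $1/\Delta$. Let $N=\exp(2\sqrt2\pi/\Delta)$ and $\Delta\to0$. We first show that the inverse probability weighted estimator from a subsample of size $r$ has worst-case asymptotic mean squared error $N^{1+o(1)}/r$, whether the probabilities are optimal or uniform. In the same asymptotic regime, an unweighted estimator replaces $N$ by a power of $1/\Delta$. We then find the minimax risk for truncated squared error, up to powers of $1/\Delta$, over all estimators and all adaptive accept–reject schemes that keep $r$ of $n\le\exp(\Delta^{-2})$ observations. Capped at one, it is $r^{-1}\exp[2\pi^2/\{\Delta^2\log(n/r)\}]$ when $n/r\ge\sqrt N$, and $N/n$ otherwise. The same formula gives a sharp threshold for selecting the number of components.

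**Keywords** *inverse probability weighting; minimax lower bound; number of components; subsampling; super-resolution*

## 1 Introduction

A finite mixture of regressions (FMR) describes a population whose latent groups follow different linear models. Fitting it requires iteration, so subsampling is attractive when the data are massive. Following the optimal subsampling approach of Wang et al. (2018), Lee et al. (2023) studied an inverse probability weighted estimator for Gaussian FMR models and found the probabilities that minimize its asymptotic mean squared error (MSE). They left two problems open: developing more efficient unweighted estimators, and choosing the number of components from a subsample.

It is known that weighting can lose efficiency. Wang and Kim (2022) proved that a sampled conditional likelihood is at least as efficient as weighting under the same probabilities. Kolossov et al. (2023) gave examples in which weighted selection is substantially suboptimal. For FMR models, Liu et al. (2026) extended the covariate-based selection of Wang et al. (2019) and established its asymptotic optimality as the full data size grows. Yang et al. (2026) gave algorithms for nearly optimal subdata in general parametric models. These works do not determine how the required subsample size depends on the distance between components.

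That dependence has been studied for random samples. Diakonikolas and Kane (2020, Section 8.11) placed slopes on a lattice of spacing $\Delta$ and showed that $\exp\{\Omega(1/\Delta)\}$ observations can be necessary. Qiao et al. (2022) obtained upper bounds by reducing regression mixtures to location mixtures, and Gassiat and Naulet (2026) studied order estimation for separated location mixtures. Moitra (2015) found the sharp bandwidth for recovering separated point sources from Fourier data, which is the origin of the constant $2\pi/\Delta$ below.

We address both problems of Lee et al. (2023) for mixtures with normal covariates of fixed dimension, $\Delta$-separated slopes of one covariate, and polynomially many components. First, we construct equally weighted mixtures on which no subsampling probabilities improve the exponential order of the weighted estimator's asymptotic MSE. An unweighted estimator has only polynomial order on the whole class. Second, we prove matching finite-sample bounds, up to powers of $1/\Delta$, for schemes that may use the responses through adaptive accept–reject decisions. For $r\le\sqrt n$, under the growth conditions of Corollary 1, the threshold for finding the number of components is

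$$\log r\cdot\log(n/r)=2\pi^2/\Delta^2 .$$

To our knowledge, neither this trade-off nor the exponential loss from weighting was known.

Section 2 states the model and the results. Section 3 evaluates the threshold in a few cases, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Mixture Regression Models and Limits of Subsampling

### 2.1 Separated Mixtures of Gaussian Linear Regressions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The full data are $n$ independent copies of $(\mathbf x,y)$, where

$$f(y|\mathbf x;\boldsymbol\theta)=\sum_{j=1}^J\frac{p_j}{\sigma_j}\,\phi\!\left(\frac{y-\mathbf x^{\mathrm T}\boldsymbol\beta_j}{\sigma_j}\right)$$

and $\boldsymbol\theta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_J,\sigma_1,\dots,\sigma_J,p_1,\dots,p_{J-1})$. Write $\mathbf x=(1,x,\mathbf z)$ and $\boldsymbol\beta_j=(\alpha_j,b_j,\boldsymbol\gamma_j)$. The dimension $d\ge2$ of $\mathbf x$ is fixed, and $\mathbf z$ is absent when $d=2$.

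**Assumption 1.** *The vector $(x,\mathbf z)$ is standard normal.*

**Assumption 2.** *The parameter lies in the set $\Theta_\Delta$ of all mixtures with*

$$J\le\Delta^{-3},\quad b_{j+1}-b_j\ge\Delta,\quad \Delta^4\le\sigma_j\le1,\quad p_j\ge\Delta^4,\quad\|\boldsymbol\beta_j\|_\infty\le\Delta^{-4}.$$

Assumption 2 says that one covariate separates the components, with the unit of $y$ chosen so that no noise standard deviation exceeds one. The number $J$ and all the parameters are unknown.

Throughout, $\Delta$ is sufficiently small, and $C$ denotes constants that depend only on $d$. We write $A\lesssim B$ for $A\le\Delta^{-C}B$, so **this symbol hides powers of $1/\Delta$**. We also put

$$a=2\pi/\Delta,\qquad N=e^{\sqrt2\,a}.$$

### 2.2 Estimation and Limits of Subsampling

#### 2.2.1 Weighted Estimation

Let $\dot\ell$ be the score of one observation and $\mathbf M=E(\dot\ell\dot\ell^{\mathrm T})$. Lee et al. (2023) fix $J$ and $\boldsymbol\theta$, and let $r\to\infty$ with $r/n\to0$. Under their regularity conditions, the weighted estimator with probabilities $\pi_i$ has asymptotic covariance $\mathbf V/r$, where

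$$\mathbf V=\mathbf M_t^{-1}\left(\sum_{i=1}^n\frac{\dot\ell_i\dot\ell_i^{\mathrm T}}{n^2\pi_i}\right)\mathbf M_t^{-1}$$

and $\mathbf M_t\to-\mathbf M$ is the average Hessian. Let $\mathbf V_\beta$ be the block for the regression coefficients. By the Cauchy–Schwarz inequality, the minima of $\mathrm{tr}(\mathbf V)$ and $\mathrm{tr}(\mathbf V_\beta)$ over all probabilities converge almost surely to

$$v(\boldsymbol\theta)=\big(E\|\mathbf M^{-1}\dot\ell\|\big)^2\quad\text{and}\quad v_\beta(\boldsymbol\theta)=\big(E\|(\mathbf M^{-1}\dot\ell)_{\boldsymbol\beta}\|\big)^2 .$$

Uniform probabilities give the limit $\mathrm{tr}(\mathbf M^{-1})$, and $v_\beta\le v\le\mathrm{tr}(\mathbf M^{-1})$.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathrm{tr}(\mathbf M^{-1})\lesssim N$. Moreover, there are mixtures $\boldsymbol\theta_\Delta\in\Theta_\Delta$, with equal weights and unit variances, such that*

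$$v_\beta(\boldsymbol\theta_\Delta)\ge N^{1-o(1)}\quad\text{as }\Delta\to0 .$$

Thus no choice of probabilities improves the worst-case exponent of uniform sampling. This holds even if the probabilities use the full data and the true parameter.

#### 2.2.2 Unweighted Estimation and a Single-step Algorithm

Let $Q_\rho$ be the uniform distribution on the box $\mathcal B_\rho=[-\rho,\rho]\times[0,2]^{d-2}$. Algorithm 1 makes the retained covariates uniform on such a box. It needs no pilot sample.

---

**Algorithm 1** Single-step Algorithm.

1. Set $\rho^2=\max\{2\log(n/r),\log N\}$. Retain the observations independently with probabilities
$$q_i=\frac{I\{(x_i,\mathbf z_i)\in\mathcal B_\rho\}}{2^{d-1}\rho}\exp\left\{\frac{x_i^2+\|\mathbf z_i\|^2-\rho^2-4(d-2)}2\right\}.$$
2. Let $\hat{\boldsymbol\theta}$, with $\hat J$ components, maximize the unweighted log-likelihood of the retained observations over $\Theta_\Delta$.

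---

Define the loss $\mathcal L(\tilde{\boldsymbol\theta},\boldsymbol\theta)$ to be $\min(1,\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|^2)$ if the two mixtures have the same number of components, and one otherwise. Let

$$\psi(n,r)=\begin{cases}\dfrac1r\exp\left\{\dfrac{2\pi^2}{\Delta^2\log(n/r)}\right\},& n/r\ge\sqrt N,\\[2ex] N/n,& n/r\le\sqrt N.\end{cases}\tag{1}$$

The two expressions agree at $n/r=\sqrt N$. Let $\mathbf M_\rho$ be the Fisher information of one observation whose covariates follow $Q_\rho$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $1\le r\le n\le\exp(\Delta^{-2})$, Algorithm 1 retains at most $r$ observations on average, and*

$$P(\hat J\ne J)\le E\mathcal L(\hat{\boldsymbol\theta},\boldsymbol\theta)\lesssim\min\{1,\psi(n,r)\}.$$

*(ii) If $\sqrt{\log N}\le\rho\le2/\Delta$, then $\mathrm{tr}(\mathbf M_\rho^{-1})\lesssim\exp(a^2/\rho^2)$.*

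**Remark 1.** Part (ii) allows a direct comparison with Theorem 1. Fix $J$ and $\boldsymbol\theta$, and let $r\to\infty$ with $r/n\to0$. Take $\rho=2/\Delta$ and scale the $q_i$ down so that the expected size is $r$. By standard likelihood theory, the consistent unweighted likelihood estimator has asymptotic covariance $\mathbf M_\rho^{-1}/r$. Its asymptotic MSE is therefore at most $\Delta^{-C}/r$ throughout $\Theta_\Delta$. At $\boldsymbol\theta_\Delta$, the optimally weighted estimator is worse by the factor $\exp\{(2\sqrt2\pi-o(1))/\Delta\}$.

#### 2.2.3 Lower Bound for Adaptive Subsampling

An *adaptive accept–reject scheme* sees all the covariates and proceeds in finitely many steps. At each step it chooses an unretained index $i$ and a Borel set $A$, using everything it has seen and independent randomization. If $y_i\in A$, the observation is retained and $y_i$ is revealed. Otherwise the scheme learns only that $y_i\notin A$. The scheme has *size $r$* if it retains at most $r$ observations on average under every $\boldsymbol\theta\in\Theta_\Delta$. An estimator may use everything that the scheme has seen.

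This class contains every covariate-based selection method. It also contains response-dependent Poisson subsampling with any number of pilots and passes, when normalizing constants and Hessians are estimated from retained data. Some restriction on access to the responses is needed, since an unrestricted selector could encode the full-data estimate in its choice of indices.

**Theorem 3.** *Suppose that Assumption 1 holds and $1\le r\le n\le\exp(\Delta^{-2})$. For every adaptive accept–reject scheme of size $r$ and all estimators $\hat{\boldsymbol\theta}$ and $\hat J$,*

$$\sup_{\Theta_\Delta}E\mathcal L(\hat{\boldsymbol\theta},\boldsymbol\theta)\gtrsim\min\{1,\psi(n,r)\},\qquad \sup_{\Theta_\Delta}P(\hat J\ne J)\ge\frac12-\frac{\Delta^{-C}}{\sqrt{\psi(n,r)}} .$$

Hence Algorithm 1 is minimax up to powers of $1/\Delta$, although it selects without looking at the responses. To the same precision, a fraction $N^{-1/2}$ of the data attains the minimax risk of the full data.

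**Corollary 1.** *Under Assumptions 1 and 2, let $\Delta\to0$ with $r\le\sqrt n$, $n\le\exp(\Delta^{-2})$ and $\log r/\log(1/\Delta)\to\infty$. Fix $\epsilon\in(0,1)$.*

*(i) If $\log r\,\log(n/r)\ge(1+\epsilon)2\pi^2/\Delta^2$, Algorithm 1 finds $J$ with probability tending to one, uniformly on $\Theta_\Delta$.*

*(ii) If $\log r\,\log(n/r)\le(1-\epsilon)2\pi^2/\Delta^2$, every estimator of $J$ based on an adaptive accept–reject scheme of size $r$ has worst-case error probability at least $1/2-o(1)$.*

## 3 Numerical Examples

Suppose that $n=N^\nu$ with $\nu>1$, and $r=N^\lambda$. By (1) and Theorems 2 and 3, uniformly consistent recovery of the mixture is possible when $\lambda$ exceeds

$$\lambda^*=\big(\nu-\sqrt{\nu^2-1}\big)/2,$$

and impossible when $\lambda<\lambda^*$. Table 1 evaluates this formula; no simulation is involved.

**Table 1:** Critical exponent of the subsample size.

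| $\nu$ | $\downarrow1$ | 1.25 | 2 | 5 |
|---|---|---|---|---|
| $\lambda^*$ | 0.500 | 0.250 | 0.134 | 0.051 |

When the full data barely resolve the components, about $\sqrt n$ observations suffice. As the full data grow, the required subsample shrinks. In contrast, the asymptotic MSE $v_\beta(\boldsymbol\theta_\Delta)/r$ of the optimally weighted estimator does not depend on $n$, and this expression diverges for every $\lambda<1$.

## 4 Conclusion

For separated Gaussian mixtures with many components and normal covariates, optimizing the probabilities of the weighted estimator leaves its worst-case exponent unchanged. An unweighted fit to a flattened subsample improves the exponent, and formula (1) gives the limit of that improvement among accept–reject schemes.

Several questions remain. Our hard mixtures have a number of components that grows as $\Delta\to0$, and we have not optimized the powers of $1/\Delta$. Theorem 1 concerns the asymptotic MSE of the weighted estimator, not its finite-sample risk. Algorithm 1 uses a global maximizer of the likelihood, and we do not show that the EM algorithm finds it. Finally, if several slopes are separated only in Euclidean norm, the lower bounds still apply but the sharp constant may be larger.

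## Supplementary Material

### S.1 A Stability Inequality

We use Ingham's (1936) inequality in the form given by Montgomery and Vaughan (1974). If the real numbers $b_j$ are $\Delta$-separated, then

$$\int_{-U}^U\Big|\sum_jc_je^{ib_ju}\Big|^2du\ge(2U-a)\sum_j|c_j|^2.\tag{2}$$

The first lemma is a stability bound at the threshold of Moitra (2015). We need a form that does not involve the ratio of the amplitudes.

**Lemma 1.** *Let $S(u)=\sum_jc_je^{ib_ju}$ and $\tilde S(u)=\sum_k\tilde c_ke^{i\tilde b_ku}$ be finite sums, each with $\Delta$-separated frequencies. Let $\eta$ be the $L^2$ norm of $S-\tilde S$ on $[-a-4,a+4]$, and let $\tilde b_k$ be a frequency of $\tilde S$ nearest to $b_j$. Then*

$$|c_j|\min(\Delta,|b_j-\tilde b_k|)\lesssim\eta .$$

*If $|b_j-\tilde b_k|<\Delta/2$, then also $|c_j-\tilde c_k|\lesssim\eta$.*

*Proof.* For $U\le a+4$, say that $\Psi$ has width $U$ if $\Psi(b)=\int_{-U}^Uw(u)e^{ibu}du$ with $\|w\|_2\lesssim1$. Such a function satisfies $|\Psi'|\lesssim1$ and, by the Cauchy–Schwarz inequality,

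$$\Big|\sum_lc_l\Psi(b_l)-\sum_l\tilde c_l\Psi(\tilde b_l)\Big|\lesssim\eta.\tag{3}$$

Widths add under multiplication, by Young's inequality. Multiplication by $\sin(b-b_0)$ adds one to the width.

By (2), the Gram matrix of $\Delta$-separated exponentials on $[-a/2-1,a/2+1]$ is at least $2\mathbf I$. So the indicator of one point of a finite $\Delta$-separated set can be interpolated on that set by a function of width $a/2+1$. Apply this to the point $b_j$ in each of the sets

$$\{b_l\}\quad\text{and}\quad\{b_j\}\cup\{\tilde b_l:|\tilde b_l-b_j|\ge\Delta\},$$

and multiply the two functions.

Besides $\tilde b_k$, at most one frequency $\tilde b_l$ is at distance less than $\Delta$ from $b_j$, and its distance is at least $\Delta/2$. If it exists, multiply also by $\sin(b-\tilde b_l)/\sin(b_j-\tilde b_l)$. The resulting $\Psi$ has width $a+3$, and (3) becomes

$$|c_j-\tilde c_k\Psi(\tilde b_k)|\lesssim\eta.\tag{4}$$

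If $|b_j-\tilde b_k|\ge\Delta$, then $\Psi(\tilde b_k)=0$ and the first claim follows. Otherwise it follows from (3) applied to $\Psi(b)\sin(b-\tilde b_k)$.

If $|b_j-\tilde b_k|<\Delta/2$, exchanging the two sums in the first claim gives $|\tilde c_k||b_j-\tilde b_k|\lesssim\eta$. Since $|\Psi(\tilde b_k)-1|\lesssim|b_j-\tilde b_k|$, the second claim follows from (4). ∎

Let $h_\rho^2(\tilde{\boldsymbol\theta},\boldsymbol\theta)=\iint(\tilde f^{1/2}-f^{1/2})^2dy\,dQ_\rho$, where $\tilde f$ and $f$ are the two conditional densities.

**Lemma 2.** *If $\sqrt{\log N}\le\rho\le2/\Delta$ and $\boldsymbol\theta,\tilde{\boldsymbol\theta}\in\Theta_\Delta$, then*

$$\mathcal L(\tilde{\boldsymbol\theta},\boldsymbol\theta)\lesssim e^{a^2/\rho^2}h_\rho^2(\tilde{\boldsymbol\theta},\boldsymbol\theta).$$

*Proof.* Put $\epsilon=e^{a^2/(2\rho^2)}h_\rho$. Since $\mathcal L\le1$, we may assume that $\epsilon\le\Delta^{C_0}$ for a large constant $C_0$.

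Let $G(\mathbf z)=\int_{-\rho}^\rho\int(\tilde f^{1/2}-f^{1/2})^2dy\,dx$. Averaging over $[0,1]^{d-2}$ gives a point $\mathbf z_0$ such that $G\lesssim h_\rho^2$ at $\mathbf z_0$ and at each $\mathbf z_l=\mathbf z_0+\Delta^5\mathbf e_l$. Here the $\mathbf e_l$ are the coordinate vectors.

Let $t_0=(a+4)/\rho$ and $t_1=t_0+\Delta^5$. Then $1\le t_0\le C\Delta^{-1/2}$. Also $t_1^2\le a^2/\rho^2+C$, because $\rho^2\ge\sqrt2a$.

For $t\in\{t_0,t_1\}$ and each of the chosen points $\mathbf z$,

$$E(e^{ity}|x,\mathbf z)=\sum_jc_je^{ib_jtx},\qquad c_j=p_j\exp\{it(\alpha_j+\boldsymbol\gamma_j^{\mathrm T}\mathbf z)-t^2\sigma_j^2/2\}.$$

The amplitudes of both mixtures have modulus $\gtrsim e^{-a^2/(2\rho^2)}$. Two characteristic functions differ by at most $2\{\int(\tilde f^{1/2}-f^{1/2})^2dy\}^{1/2}$. Hence Lemma 1 applies in the variable $u=tx$, with $\eta\lesssim h_\rho$.

Used in both directions, Lemma 1 places every slope of either mixture within $\Delta^{-C}\epsilon<\Delta/2$ of a slope of the other. It follows that $\tilde J=J$ and

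$$|\tilde b_j-b_j|\lesssim\epsilon,\qquad|\tilde c_j/c_j-1|\lesssim\epsilon .$$

Taking moduli gives $|\log(\tilde p_j/p_j)-t^2(\tilde\sigma_j^2-\sigma_j^2)/2|\lesssim\epsilon$ at both $t_0$ and $t_1$. Therefore $|\tilde\sigma_j-\sigma_j|+|\tilde p_j-p_j|\lesssim\epsilon$.

Taking arguments shows that $t\{\tilde\alpha_j-\alpha_j+(\tilde{\boldsymbol\gamma}_j-\boldsymbol\gamma_j)^{\mathrm T}\mathbf z\}$ is within $\Delta^{-C}\epsilon$ of $2\pi\mathbb Z$. Subtract its value at $(t_0,\mathbf z_0)$ from its values at $(t_0,\mathbf z_l)$ and $(t_1,\mathbf z_0)$. These differences have absolute value at most $C\Delta^{1/2}<1$, so they are themselves $\lesssim\epsilon$. Thus $\|\tilde{\boldsymbol\gamma}_j-\boldsymbol\gamma_j\|\lesssim\epsilon$, and then $|\tilde\alpha_j-\alpha_j|\lesssim\epsilon$. Summing over $J\le\Delta^{-3}$ components completes the proof. ∎

For each $J$, the corresponding part of $\Theta_\Delta$ is convex with nonempty interior. At an interior point,

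$$h_\rho^2(\boldsymbol\theta+\mathbf u,\boldsymbol\theta)=\mathbf u^{\mathrm T}\mathbf M_\rho\mathbf u/4+o(\|\mathbf u\|^2).$$

Lemma 2 and the continuity of $\mathbf M_\rho$ therefore give

$$\lambda_{\min}(\mathbf M_\rho)\gtrsim e^{-a^2/\rho^2}\quad\text{on }\Theta_\Delta.\tag{5}$$

### S.2 Proof of Theorem 1

The normal covariate density is $\gtrsim e^{-\rho^2/2}$ times the density of $Q_\rho$. Taking $\rho^2=\sqrt2a$ in (5) gives $\lambda_{\min}(\mathbf M)\gtrsim1/N$, which proves the upper bound.

For the lower bound, fix $R\ge1$. Consider the mixture with equal weights, unit variances, $\alpha_j=0$ and $\boldsymbol\gamma_j=\mathbf 0$, whose slopes are

$$k\Delta\quad(|k|\le R/\Delta)\qquad\text{and}\qquad\pm(R+k\sqrt\Delta)\quad(1\le k\le\Delta^{-3/4}).$$

We call these the inner and outer slopes. The mixture lies in $\Theta_\Delta$ for small $\Delta$. Until the last sentence of the proof, limits are taken as $\Delta\to0$ with $R$ fixed.

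Let $\mathbf e$ be the coordinate vector of the slope located at zero, and let $\xi=\mathbf e^{\mathrm T}\mathbf M^{-1}\dot\ell$ be its influence function. Norms are taken under this mixture, so $v_\beta\ge\|\xi\|_1^2$. We will show that $\|\xi\|_1$ and $\|\xi\|_2$ have the same exponential order.

Define the Blaschke product

$$B_\kappa(b)=\prod_{0<|k|\le R/\Delta}\tanh^2\frac{\pi(b-k\Delta)}{4\kappa}.$$

On the strip $|\operatorname{Im}b|\le\kappa$, each factor is analytic, has modulus at most one, and vanishes only at $k\Delta$. Its modulus tends to one, uniformly in $|k\Delta|\le R$, as $|\operatorname{Im}b|\to\kappa$ or $|\operatorname{Re}b|\to\infty$. By Riemann sums,

$$-\frac{\log B_\kappa(0)}a\to I(\kappa)=-\frac2\pi\int_0^R\log\tanh\frac{\pi s}{4\kappa}\,ds .$$

Put $\kappa_0=1/\sqrt2$ and $I=I(\kappa_0)$. Since $-\int_0^\infty\log\tanh s\,ds=\pi^2/8$, we have $I\to\kappa_0$ as $R\to\infty$.

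**Step 1: $\|\xi\|_2\le e^{(I+o(1))a}$.** For real $u$, let $x_u=1+2^{1/4}|u|^{1/2}$. Define

$$\omega_u(x)=180x^2\{(x-x_u)^2-(x-x_u)+1/6\}\quad\text{on }[x_u,x_u+1],$$

and $\omega_u=0$ elsewhere. Then $\int\omega_u\,dx=1$ and $\int\omega_ux^{-1}dx=\int\omega_ux^{-2}dx=0$. The bounded function

$$g_u(x,y)=\frac{\omega_u(x)}{\phi(x)}\exp\left(\frac{iuy}x+\frac{u^2}{2x^2}\right)$$

has, under a single component $(\alpha,b,\boldsymbol\gamma,\sigma)$, the mean

$$e^{iub}\int\omega_u(x)\exp\left\{\frac{iu\alpha}x+\frac{u^2(1-\sigma^2-\|\boldsymbol\gamma\|^2)}{2x^2}\right\}dx .$$

At $(\alpha,\boldsymbol\gamma,\sigma)=(0,\mathbf0,1)$, this mean equals $e^{iub}$ and its derivatives in $\alpha$, $\boldsymbol\gamma$ and $\sigma$ vanish. Moreover,

$$\|g_u\|_2^2=\int\frac{\omega_u^2(x)e^{u^2/x^2}}{\phi(x)}dx\le\exp\{2\kappa_0|u|+C(1+|u|^{1/2})\}.$$

Fix $\kappa\in(\kappa_0,1)$ and let

$$H_0(b)=be^{-b^2}\prod_{j:\,b_j\ne0}\tanh^2\frac{\pi(b-b_j)}{4\kappa}.$$

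Shifting contours to $\operatorname{Im}b=\pm\kappa$ shows that $H_0(b)=\int w(u)e^{iub}du$ with $|w(u)|\le Ce^{-\kappa|u|}$. Hence $g=\int w(u)g_u\,du$ converges in $L^2$, and $\|g\|_2\le C_\kappa$ for a constant not depending on $\Delta$.

The vector $E(g_u\dot\ell)$ is the gradient in $\boldsymbol\theta$ of the mean of $g_u$. Consequently, $E(g\dot\ell)$ has coordinates $H_0'(b_j)/J$ for the slopes $b_j$, $H_0(b_j)-H_0(b_J)$ for the weights, and zero for all other parameters. The zeros of $H_0$ give

$$E(g\dot\ell)=J^{-1}H_0'(0)\,\mathbf e .$$

Thus $E(g\xi)=J^{-1}H_0'(0)\|\xi\|_2^2$, and $\|\xi\|_2\le JC_\kappa/H_0'(0)$.

There are $O(\Delta^{-3/4})=o(a)$ outer slopes, each at distance at least one from zero. So $H_0'(0)=e^{-(I(\kappa)+o(1))a}$. Letting $\kappa\downarrow\kappa_0$ proves the claim.

**Step 2: Analytic continuation.** For complex $b$, let

$$H(b)=E\{\xi\,\phi(y-bx)/f(y|\mathbf x)\}.$$

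For real $b$, this is the mean of $\xi$ under a component with slope $b$. Since $f\ge\phi(y-b_jx)/J$, Gaussian integration gives, for $p\ge2$,

$$\begin{aligned}E\left|\frac{\phi(y-bx)}f\right|^p&\le J^{p-1}E\exp\Big[\frac{x^2}2\big\{p(\operatorname{Im}b)^2+p(p-1)(\operatorname{Re}b-b_j)^2\big\}\Big]\\&\le J^{p-1}\{1-p(p-1)|b-b_j|^2\}^{-1/2},\end{aligned}\tag{6}$$

whenever $p(p-1)|b-b_j|^2<1$.

By (6) with $p=2$, $H$ is analytic at all points within distance less than $\kappa_0$ of a slope, and it may be differentiated under the expectation. For small $\Delta$, every point of any fixed real interval is within $\sqrt\Delta$ of a slope. So on each compact subset of $\mathcal S=\{|\operatorname{Im}b|<\kappa_0\}$, the function $H$ is eventually analytic, and Step 1 gives

$$|H|\le e^{(I+o(1))a}\quad\text{uniformly on that subset}.\tag{7}$$

The identities $E\xi=0$ and $E(\xi\dot\ell)=\mathbf e$ show that $H$ vanishes at every slope. They also show that $H'$ vanishes at every nonzero slope, and that $H'(0)=J$.

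**Step 3: $H$ is large away from the inner slopes.** By Step 2,

$$U_\Delta(b)=\frac1a\log\left|\frac{H(b)}{bB_{\kappa_0}(b)}\right|-I$$

is eventually subharmonic near each compact subset of $\mathcal S$, and $U_\Delta(0)\to0$.

Given $\epsilon>0$, any compact subset of $\mathcal S$ lies in a fixed closed rectangle in $\mathcal S$ on whose boundary $|b|\ge1/2$ and $|B_{\kappa_0}|\ge e^{-\epsilon a}$. By (7) and the maximum principle, $U_\Delta\le\epsilon+o(1)$ on that rectangle. As $\epsilon$ is arbitrary,

$$U_\Delta\le o(1)\quad\text{uniformly on compact subsets of }\mathcal S.\tag{8}$$

Now fix $\epsilon>0$. Choose $A>R+1$, independent of $\Delta$, so large that $|B_{\kappa_0}|\ge e^{-\epsilon a}$ on the disc $D=\{|b-A|\le1/4\}$. Let

$$\Omega=\{|\operatorname{Re}b|<A+1,\ |\operatorname{Im}b|<1/2\}.$$

Let $\omega>0$ be the harmonic measure of $\partial D$ at zero in $\Omega\setminus D$, which does not depend on $\Delta$. A subharmonic function is bounded by the harmonic average of its boundary values (the two-constants theorem; Ransford, 1995). Hence

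$$U_\Delta(0)\le\omega\max_DU_\Delta+(1-\omega)\max_{\partial\Omega}U_\Delta .$$

With (8), this yields $\max_DU_\Delta\ge-o(1)$. So some $b^*\in D$ satisfies $|H(b^*)|\ge e^{(I-\epsilon-o(1))a}$.

**Step 4: The $L^1$ norm.** The point $b^*$ is within $1/4+\sqrt\Delta$ of a slope, and $12(1/4)^2<1$. Hölder's inequality and (6) with $p=4$ give

$$|H(b^*)|\le CJ\|\xi\|_{4/3}\le CJ\|\xi\|_1^{1/2}\|\xi\|_2^{1/2}.$$

By Step 1, $\|\xi\|_1\ge e^{(I-2\epsilon-o(1))a}$. As $\epsilon$ is arbitrary, $v_\beta\ge e^{(2I-o(1))a}$. Finally, $2I\to\sqrt2$ as $R\to\infty$, so letting $R$ grow sufficiently slowly gives $v_\beta\ge N^{1-o(1)}$. ∎

### S.3 Proof of Theorem 2

Part (ii) follows from (5), since $\boldsymbol\theta$ has dimension $\lesssim1$.

For part (i), note that $\sqrt{\log N}\le\rho\le2/\Delta$ and $q_i\le1$. Put $m=ne^{-\rho^2/2}\le r$, so that $\psi=e^{a^2/\rho^2}/m$. The subsample size $s$ is binomial with mean $c_dm$, where

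$$c_d=(2\pi)^{-(d-1)/2}e^{-2(d-2)}\le1.$$

Given $s$, the retained observations are independent, with covariate law $Q_\rho$ and conditional density $f$.

We use the standard bracketing argument (Wong and Shen, 1995). On $\mathcal B_\rho$, uniformly over $\Theta_\Delta$,

$$\|\partial f/\partial\boldsymbol\theta\|\lesssim\exp\{-(|y|-\Delta^{-6})_+^2/4\},$$

and this envelope has integral $\lesssim1$. For $s\ge1$, take a net of mesh $\Delta^C/s^2$ for each $J$, and add a multiple of the envelope to each density in the net. This produces functions $u_1,\dots,u_K$ with $\iint u_l\,dy\,dQ_\rho\le1+s^{-2}$, such that every density in the class lies below some $u_l$. Since $\log s\le\Delta^{-2}$, we have $\log K\lesssim1$.

If $u_l\ge\tilde f$ and $h_\rho(\tilde{\boldsymbol\theta},\boldsymbol\theta)\ge\epsilon$, then

$$E\sqrt{u_l/f}\le\iint\Big\{\sqrt{\tilde ff}+\sqrt{(u_l-\tilde f)f}\Big\}dy\,dQ_\rho\le1-\frac{\epsilon^2}2+\frac1s .$$

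The likelihood at $\hat{\boldsymbol\theta}$ is at least that at $\boldsymbol\theta$. Markov's inequality and a union bound therefore give

$$P\{h_\rho(\hat{\boldsymbol\theta},\boldsymbol\theta)\ge\epsilon\mid s\}\le Ke^{1-s\epsilon^2/2}.$$

Thus $E(h_\rho^2|s)\lesssim1/(s+1)$, which also holds for $s=0$. A binomial variable satisfies $E\{1/(s+1)\}\le1/E(s)$. Lemma 2 now gives $E\mathcal L\lesssim e^{a^2/\rho^2}/m=\psi$. ∎

### S.4 Proof of Theorem 3

Like Diakonikolas and Kane (2020), we start from a lattice of slopes. We deform it smoothly, so that the weights stay nearly equal and the likelihood ratio can be bounded for every $y$. Such a bound is needed because a scheme may select extreme responses.

Let $\delta=\Delta/(1-\Delta)$ and $K=\lceil\Delta^{-5/2}\rceil$. We use two deformations:

- (A) $\chi=\phi$, $\iota=0$ and $\exp(-\Delta^{-2})\le\tau\le1$;
- (B) $\chi=\Phi$, $\iota=1$ and $\tau=1$.

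In either case, define

$$T(b)=b+\tau\delta\chi(b),\qquad\tilde b_k=T^{-1}(k\delta),\qquad w_k=1/T'(\tilde b_k).$$

Let $\mu$ put unit mass at $k\delta$ for $|k|\le2K$. Obtain $\tilde\mu$ from $\mu$ by removing the atoms with $|k|\le K$ and inserting mass $w_k$ at $\tilde b_k$ for $-K\le k\le K+\iota$. After normalization, these are the slope distributions of two mixtures $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$. Both have unit variances and all other coefficients zero.

Put $R=K\delta\ge\Delta^{-3/2}$ and $\epsilon_0=\exp(-\Delta^{-3}/4)$. We have $|\tilde b_k-k\delta|\le\delta$. Also, both $|\chi'(b)|$ and the distance of $\chi(b)$ from its limit are $O(e^{-b^2/3})$ as $b\to\pm\infty$. Therefore

$$\sum_{k\le-K}\big(|w_k-1|+|\tilde b_k-k\delta|\big)+\sum_{k\ge K}\big(|w_{k+\iota}-1|+|\tilde b_{k+\iota}-k\delta|\big)\lesssim\epsilon_0.\tag{9}$$

Since $|T'-1|\le\delta$, the inserted atoms are at least $\delta/(1+\delta)=\Delta$ apart and have masses $1+O(\Delta)$. By (9), the gaps at the two junctions also exceed $\Delta$. Hence both mixtures lie in $\Theta_\Delta$.

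**Lemma 3.** *For $|x|\le2/\Delta$,*

$$\sup_y\left|\frac{\tilde f(y|\mathbf x)}{f(y|\mathbf x)}-1\right|\lesssim\tau\exp\left\{-\frac{a^2}{2\max(x^2,a/2)}\right\}.$$

*Proof.* First let $x^2\ge a/2$, and put $g(b)=\phi(y-bx)$. We follow the contour argument for the trapezoidal rule (Trefethen and Weideman, 2014). Note that $2\pi/\delta=a-2\pi$. Poisson summation, applied to $(g/T')\circ T^{-1}$ and to $g$, gives

$$\delta\sum_{k\in\mathbb Z}\{w_kg(\tilde b_k)-g(k\delta)\}=\sum_{l\ne0}\int g(b)e^{il(a-2\pi)b}\{e^{2\pi il\tau\chi(b)}-1\}db.\tag{10}$$

Shift the $l$th integral to $\operatorname{Im}b=\operatorname{sign}(l)\eta$, where $\eta=a/x^2\le2$. On the strip $|\operatorname{Im}b|\le2$, the entire function $\chi$ satisfies $|\chi|\le C$ and $|\operatorname{Im}\chi(b)|\le C|\operatorname{Im}b|$. So the last factor in (10) has modulus at most $C|l|\tau e^{C|l|\eta}$. The integral of $|g|$ along the shifted line is $e^{x^2\eta^2/2}/|x|$. Since $a\eta\ge\pi^2$, the modulus of (10) is at most

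$$C\tau e^{x^2\eta^2/2}\sum_{l\ge1}le^{-l(a-C)\eta}\le C\tau e^{-a^2/(2x^2)}.$$

On the real line, $g$ is bounded and $|x|$-Lipschitz. Also $\epsilon_0\le\tau e^{-a^2/(2x^2)}$. By (9),

$$\left|\int g\,d(\tilde\mu-\mu)\right|\lesssim\tau e^{-a^2/(2x^2)}.$$

If $|y/x|\le2R$, an atom of $\mu$ lies within $\delta/2$ of $y/x$, so $\int g\,d\mu\ge\phi(2)$.

If $|y/x|>2R$, we use instead that $\tilde\mu-\mu$ is supported on $[-R-1,R+1]$ and has total variation $\lesssim1$. On that interval,

$$g\le e^{-x^2(R-1)^2/2}\max\{g(2R),g(-2R)\}\le\epsilon_0\int g\,d\mu .$$

Thus, for every $y$,

$$\left|\int g\,d(\tilde\mu-\mu)\right|\lesssim\tau e^{-a^2/(2x^2)}\int g\,d\mu .$$

Integrating over $y$ gives the same relative bound for the total masses, whose ratio lies in $[1/2,2]$. Normalizing proves the lemma for $x^2\ge a/2$.

Now let $|x|<x_0=\sqrt{a/2}$. Under either mixture, a response at $x$ can be generated from one at $x_0$ by multiplying by $x/x_0$ and adding independent normal noise of variance $1-x^2/x_0^2$. A common Markov kernel preserves an inequality of the form $|\tilde f-f|\le cf$. So the bound at $x_0$ holds at $x$. ∎

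**Lemma 4.** *For any adaptive accept–reject scheme of size $r$, the total variation distance between the laws of all its observations under $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$ is at most*

$$\Delta^{-C}\tau\psi^{-1/2}+2\exp(-\Delta^{-2}).$$

*Proof.* We may assume that $\tau^2/\psi\le\Delta^{C_0}$ for a large constant $C_0$, since otherwise the bound is trivial. The event $\max_i|x_i|\le2/\Delta$ fails with probability at most $2\exp(-\Delta^{-2})$.

Condition on the randomization and on covariates in this event. By the inequalities of Pinsker and Jensen, it suffices to show that the conditional Kullback–Leibler divergence $\mathrm{KL}(\tilde P\|P)$, integrated over this event, is $\lesssim\tau^2/\psi$. We bound divergences by chi-squared divergences.

The function $a^2/x^2+x^2/2$ has minimum $\log N$ at $x^2=\log N$, and increases in $|x|$ beyond that point. If $n/r\le\sqrt N$, reveal all the responses. By Lemma 3, the integrated divergence is

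$$\lesssim n\tau^2(e^{-2a}+N^{-1})\lesssim\tau^2/\psi .$$

If $n/r>\sqrt N$, put $\rho^2=2\log(n/r)$ and reveal in advance all responses with $|x_i|>\rho$. They contribute

$$\lesssim n\tau^2e^{-a^2/\rho^2-\rho^2/2}=\tau^2/\psi .$$

For the other observations, Lemma 3 gives $|\tilde f/f-1|\le\zeta$, where

$$\zeta^2\lesssim\tau^2e^{-a^2/\rho^2}=\tau^2/(r\psi).$$

In particular, $\zeta\le1/2$.

Consider a step that tries a set $A$ on one of these observations. Given the past, its response has its original law conditioned on avoiding the sets already tried on it. Call the two conditional laws $\tilde P_1$ and $P_1$. Their likelihood ratio lies between $(1-\zeta)/(1+\zeta)$ and $(1+\zeta)/(1-\zeta)$. It is therefore at least $1/3$ and within $4\zeta$ of one.

With $q=P_1(A)$, the chi-squared divergence of the outcome of this step is at most

$$16\zeta^2q+\frac{\{4\zeta\min(q,1-q)\}^2}{1-q}\le32\zeta^2q\le96\zeta^2\tilde P_1(A).$$

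The second term accounts for rejection and is omitted if $q=1$. Summed over the steps, the expectations of $\tilde P_1(A)$ under $\tilde{\boldsymbol\theta}$ are at most the expected number retained. By the chain rule, all these steps contribute at most $96\zeta^2r\lesssim\tau^2/\psi$. ∎

To prove the first bound of Theorem 3, use (A) with $\tau^2=\Delta^{C_1}\min(1,\psi)$. This choice is admissible because $\psi\ge1/n\ge\exp(-\Delta^{-2})$. For a large constant $C_1$, Lemma 4 bounds the total variation distance by $1/2$.

Both mixtures have $4K+1$ components. Their middle slopes differ by $|\tilde b_0|=\tau\delta\phi(\tilde b_0)\ge\tau\Delta/3$. Every estimate therefore satisfies

$$\mathcal L(\hat{\boldsymbol\theta},\boldsymbol\theta)+\mathcal L(\hat{\boldsymbol\theta},\tilde{\boldsymbol\theta})\ge\tau^2\Delta^2/18 .$$

Integrating against the minimum of the two laws shows that one of the risks is at least $\tau^2\Delta^2/72\gtrsim\min(1,\psi)$.

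For the second bound, use (B). The mixtures now have $4K+1$ and $4K+2$ components, so the two error probabilities sum to at least one minus the total variation distance. Lemma 4 gives the result, its exponential term being absorbed because $\psi\le N$. ∎

### S.5 Proof of Corollary 1

Note that $2\pi^2/\Delta^2=(\log\sqrt N)^2$ and $\log r\le\log(n/r)$.

In case (i), $n/r\ge\sqrt N$ and $\psi\le r^{-\epsilon/(1+\epsilon)}$. This is smaller than every power of $\Delta$, so Theorem 2 applies.

In case (ii), if $n/r\ge\sqrt N$, then $\psi\ge r^{\epsilon/(1-\epsilon)}$. If $n/r<\sqrt N$, then $\log r\le\sqrt{1-\epsilon}\,\log\sqrt N$ gives $\psi=N/n\ge N^{(1-\sqrt{1-\epsilon})/2}$. Either way, $\psi$ exceeds every power of $1/\Delta$, and Theorem 3 applies. ∎
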